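# Learning by Merging Neighborhoods: The Class Identified and an Efficient Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neighborhood learner merges same-neighborhood states in the prefix tree and in the suffix tree of a sample, and intersects the results. Heinz (2008) asked which languages it identifies in the limit from positive data. This paper answers the question for every *local* learner, one which merges the states that agree on a function of their bounded surroundings. The identified class is characterized exactly, and membership of a regular language in it is decidable. It contains only strictly local languages, and so excludes attested unbounded stress and harmony patterns. On any other regular language a local learner almost surely errs infinitely often, even when examples are drawn independently from a probabilistic deterministic acceptor. However, a new algorithm identifies from every text each language that a given local learner identifies from even one text. For neighborhoods of fixed radius it runs in polynomial time, with data polynomial in the sizes of the alphabet and of the tail- and head-canonical acceptors. By contrast, learning all 1-1 neighborhood-distinct languages requires characteristic samples doubly exponential in the size of the alphabet.

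## 1 Introduction

Children acquire sound patterns from examples alone. One aim of grammatical inference is to find a property of these patterns that makes them identifiable in the limit from positive data [1]. Muggleton [2] proposed a family of candidate learners, each of which merges the states of a prefix tree that agree on some function. Merging by the last few letters yields the strictly local languages [3]. Heinz [4] determined what is obtained by merging the final states of a prefix tree or the initial states of a suffix tree.

The latter results were meant as a step toward a harder case. Nearly all attested stress patterns have acceptors whose states are distinguished by their *neighborhoods*: their incoming and outgoing labels, and whether they are initial or final. The *neighborhood learner* merges same-neighborhood states in both trees and intersects the results. In simulations it succeeds on almost all of these patterns [5,6,7]. The class it identifies in the limit was left open in [4, §4].

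To my knowledge the question has remained open. Later work gave separate learners for the strictly piecewise languages [8] and the tier-based strictly local languages [9,10], and studied two-sided contexts for stress empirically [11]. The theories of reversible and function-distinguishable languages [12,13,14] do not apply. The obstacle is that a neighborhood changes as the sample grows, so a merge made at one time may be undone later. This paper makes four contributions.

First, it characterizes the class identified by the neighborhood learner and shows that membership is decidable for regular languages (Theorems 2 and 3). The result covers all *local* learners, which merge exactly the states that agree on some function of bounded radius. These include merging by $k$-tails [15] and two of the four open cells of Table 1 in [4].

Second, every language so identified is strictly local (Theorem 1). In particular, three of the four attested patterns displayed in [4] are not identified at any radius. This is consistent with the simulations, which concern particular samples. The failure does not need an adversary: it has probability one on texts drawn from a probabilistic deterministic acceptor (Theorem 4).

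Third, the neighborhood idea can be rescued. Call a language *stable* if the local learner returns it when given the whole language as its sample. Every language learned from even one text is stable. For 1-1 neighborhoods, so are all four patterns of [4] and all strictly 3-local, strictly 2-piecewise and tier-based strictly 2-local languages. For neighborhoods of fixed radius, one polynomial-time algorithm identifies all stable languages, from data polynomial in the sizes of the alphabet and the two canonical acceptors (Theorem 5). It adapts Angluin's observation tables [16], with counterexamples treated as in [17]. Placing the answers to a learner's queries in its sample is an idea from [18]. Here positive examples suffice, because neighborhoods take over the role of negative counterexamples.

Finally, no such data bound is possible for the whole 1-1 neighborhood-distinct class, and the head-canonical acceptor cannot be dropped from the bound (Theorems 6 and 7).

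§2 fixes notation and §3 defines local learners. §4 determines what they identify. §5 gives the learner for stable languages, §6 proves the lower bounds, and §7 concludes.

## 2 Preliminaries

### 2.1 Strings and Languages

$\Sigma$ is a finite alphabet, $\lambda$ is the empty string, and $\rtimes,\ltimes\notin\Sigma$ are boundary symbols. The first and last $k$ symbols of $w$ are $pre_k(w)$ and $suf_k(w)$; both equal $w$ if $|w|<k$. The set of letters in $w$ is $range(w)$. Two strings are *incomparable* if neither is a prefix of the other. "Least" refers to the length-lexicographic order.

A language $L$ has prefixes $Pref(L)$, suffixes $Suff(L)$ and reverse $L^r$. Its words of length at most $n$ form $L_{\le n}$. The *tails* of $u$ are $T_L(u)=\{y:uy\in L\}$ and the *heads* of $v$ are $H_L(v)=\{z:zv\in L\}$.

$L$ is *strictly $k$-local* if it consists of the words $w$ such that all length-$k$ factors of $\rtimes w\ltimes$ (or the whole string, if shorter) lie in a fixed set. Equivalently [19],

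$$uzy\in L,\quad u'zy'\in L,\quad |z|=k-1\quad\Longrightarrow\quad uzy'\in L. \tag{1}$$

It is *strictly local* if this holds for some $k$, and it is then regular. $L$ is *tier-based strictly $k$-local* if it consists of the words that fall in a fixed strictly $k$-local language once the letters outside a fixed subalphabet, the tier, are erased. It is *strictly $k$-piecewise* if it consists of the words that avoid a fixed set of subsequences of length at most $k$.

### 2.2 Identification in the Limit

Target languages are nonempty. A *sample* of $L$ is a finite nonempty subset of $L$. A *text* for $L$ is an infinite sequence whose set of entries is $L$. A learner *identifies* $L$ if on every text for $L$ all but finitely many of its conjectures recognize $L$. A sample is *characteristic* for $L$ and a learner if the learner is correct on every finite sequence of words of $L$ that includes it (cf. [20]).

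### 2.3 Finite State Acceptors

The *prefix tree* $PT(K)$ has states $Pref(K)$, initial state $\lambda$, final states $K$, and transitions $u\xrightarrow{a}ua$. The *suffix tree* $ST(K)$ has states $Suff(K)$, initial states $K$, final state $\lambda$, and transitions $av\xrightarrow{a}v$. Here $K$ may be infinite.

For a function $f$ on the states of $A$, the acceptor $A/\pi_f$ is obtained by merging states with equal values. It accepts every word that $A$ does.

The *tail-canonical* acceptor $A_T(L)$ is the smallest trimmed deterministic acceptor for $L$. The *head-canonical* acceptor $A_H(L)$ is the reverse of $A_T(L^r)$ [4]. The number of states of $A$ is $|A|$.

The *$j$-$k$ neighborhood* of a state, for $j,k\ge1$, records the labels of incoming paths of length at most $j$, the labels of outgoing paths of length at most $k$, and whether the state is initial and whether it is final. A language is *$j$-$k$ neighborhood-distinct* if it has an acceptor in which no two states share this record.

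## 3 Partitioning by Local Views

The *forward $k$-view* of $u\in Pref(K)$ and the *backward $k$-view* of $v\in Suff(K)$ are, respectively,

$$\big(suf_k(\rtimes u),\ \{pre_k(y\ltimes):uy\in K\}\big),\qquad \big(\{suf_k(\rtimes z):zv\in K\},\ pre_k(v\ltimes)\big).$$

The elements of the set are the *members* of the view. The word $uy$, or $zv$, is a *witness* of the corresponding member.

*Remark 1.* A $k$-view has at most $(|\Sigma|+1)^k$ members. It is unchanged when words are deleted from $K$, provided each member keeps a witness. The view of a prefix $u$ is also unchanged when words not beginning with $u$ are added, and symmetrically for suffixes.

A *local learner of radius $k\ge1$* is given by a function $f$ on forward $k$-views and a function $g$ on backward $k$-views. Write $f_K(u)$ for the value of $f$ on the view of $u$ in $K$. On a sample $K$ the learner conjectures the product acceptor for

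$$\phi(K)=L(PT(K)/\pi_f)\cap L(ST(K)/\pi_g).$$

The two quotients are its *forward* and *backward* acceptors. They are finite even when $K$ is infinite.

The $j$-$k$ neighborhood learner is local of radius $\max(j,k)$. In these trees a 1-1 neighborhood carries exactly the same information as a 1-view. Taking $g$ constant gives $\phi(K)=L(PT(K)/\pi_f)$, so learners using one tree are included. Criteria that leave unboundedly many states unmerged, such as *final* and *nonfinal* in [4], are not local in this sense.

Fix a local learner $\phi$ of radius $k$. A forward $(k+1)$-view $(x,Y)$ determines a piece of the forward acceptor. Its state is $p=f(suf_k(x),pre_k(Y))$, which is marked initial if $x=\rtimes$ and final if $\ltimes\in Y$. For each letter $a$ that begins a member of $Y$, it has the transition

$$p\xrightarrow{a}f\big(suf_k(xa),\{y:ay\in Y\}\big).$$

Backward views determine pieces of the backward acceptor in the same way.

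Given a set $\mathcal U$ of forward and backward $(k+1)$-views, assemble these pieces into two acceptors and let $\Phi(\mathcal U)$ be the intersection of their languages. Let $\mathcal V(K)$ be the set of all $(k+1)$-views in $K$. Then

$$\phi(K)=\Phi(\mathcal V(K)),\qquad\qquad \mathcal U\subseteq\mathcal U'\ \Rightarrow\ \Phi(\mathcal U)\subseteq\Phi(\mathcal U'). \tag{2}$$

**Lemma 1.** *Fix a language $L$ and a number $m$. For all large $n$ and all samples $S$ with $L_{\le n}\subseteq S\subseteq L$, each prefix and suffix of $L$ of length at most $m$ has the same $(k+1)$-view in $S$ as in $L$. Moreover $\mathcal V(L)\subseteq\mathcal V(S)$ and $L\subseteq\phi(L)\subseteq\phi(S)$.*

*Proof.* Since $\mathcal V(L)$ is finite, enlarge $m$ until each of its views occurs at length at most $m$. Take $n$ large enough for $L_{\le n}$ to witness every member of the view of each such prefix and suffix. Apply Remark 1 and (2). □

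The next lemma is the usual locking argument [21].

**Lemma 2.** *$\phi$ identifies $L$ iff there is an $n$ such that $\phi(S)=L$ for every sample $S$ with $L_{\le n}\subseteq S\subseteq L$.*

*Proof.* Sufficiency is clear. If no $n$ works, choose samples $S^1,S^2,\ldots$ on which $\phi$ errs, with $S^{i+1}\supseteq S^i\cup L_{\le i}$. Listing them in turn gives a text with infinitely many errors. □

Call $L$ *stable* for $\phi$ if $\phi(L)=L$. Stable languages are regular. Lemma 1 gives the following.

**Corollary 1.** *If $\phi$ is correct infinitely often on some text for $L$, then $L$ is stable.*

## 4 The Languages Identified by Local Learners

### 4.1 Strict Locality

A very long word contributes a long unbranched path to each tree. Views along this path show only the word itself, and say nothing about the rest of the language.

**Theorem 1.** *Every language identified by a local learner is strictly local. Conversely, the $j$-1 neighborhood learner identifies every strictly $(j+2)$-local language.*

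*Proof.* Let $\phi$ have radius $k$ and identify $L$, and take $n$ from Lemma 2. Suppose $w=uzy$ and $w'=u'zy'$ are in $L$, with $|z|=n+4k$. Put $S=L_{\le n}\cup\{w,w'\}$.

Consider the $2k+1$ factorizations $z=z_1z_2$ with $n+k\le|z_1|\le n+3k$. In $S$ the forward $k$-view of $uz_1$ is $(suf_k(z_1),\{pre_k(z_2)\})$, unless $w\ltimes$ and $w'\ltimes$ first differ at one of the $k$ positions after $uz_1$. This exception affects at most $k$ factorizations. The same holds for $u'z_1$.

Hence for some factorization $uz_1$ and $u'z_1$ are merged, and the forward acceptor accepts $uzy'$. By symmetry so does the backward acceptor. Thus $uzy'\in\phi(S)=L$, and $L$ is strictly local by (1).

For the converse, let $S$ be a sample of a strictly $(j+2)$-local language $L$. The $j$-1 neighborhood of $u$ in $PT(S)$ records $suf_j(\rtimes u)$ and the symbols, including $\ltimes$, that can follow $u$. Take an accepting path for $w$ in the forward acceptor. By induction, the state reached after a prefix $u$ of $w$ records $suf_j(\rtimes u)$.

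Let $uac$ be a prefix of $w\ltimes$, where $a$ and $c$ are symbols. The transition reading $a$ comes from a prefix $u'a$ of $S$ which can be followed by $c$ and has $suf_j(\rtimes u')=suf_j(\rtimes u)$. So $suf_j(\rtimes u)ac$ is a factor of a string in $\rtimes S\ltimes$. Also, $\lambda$ is accepted only if $\lambda\in S$. Hence $w\in L$. Therefore $\phi(S)\subseteq L$, and Lemmas 1 and 2 finish the proof. □

### 4.2 The Exact Class

In this subsection $L$ is regular and "view" means $(k+1)$-view. The task is to find which incomplete views can occur together in arbitrarily large samples.

The *type* of a prefix $u$ is $(suf_{k+1}(\rtimes u),T_L(u))$. Types are the states of a finite deterministic acceptor for $L$. Call $u$ *thick* if infinitely many pairwise incomparable prefixes have its type, and *thin* otherwise. If $u$ has view $(x,Y)$ in $L$, its *partial views* are the pairs $(x,Y')$ with $\emptyset\ne Y'\subseteq Y$. The same terms apply to suffixes by reversal. Put

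$$\mathcal W(L)=\mathcal V(L)\ \cup\ \{\text{partial views of thick prefixes and thick suffixes}\}.$$

Let $d$ be the number of types of prefixes. A *forward ray* is an infinite string $zccc\cdots$ with $c\neq\lambda$ and $|zc|\le d$. Backward rays are defined by reversal. There are finitely many rays.

**Lemma 3.** *A prefix is thin iff every prefix of its type lies on (is a prefix of) a forward ray. The symmetric statement holds for suffixes. In particular, $\mathcal W(L)$ is computable from an acceptor for $L$.*

*Proof.* Finitely many rays cannot carry infinitely many pairwise incomparable strings. Conversely, suppose $u$ lies on no ray. Then $|u|>d$, so $u$ has prefixes $z$ and $zc$ of the same type, with $c\ne\lambda$ and $|zc|\le d$. Write $u=zz'$. The strings $zc^iz'$ all have the type of $u$. They leave the ray $zccc\cdots$ at different positions, so they are pairwise incomparable.

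The condition in the lemma is an inclusion between regular languages, and is therefore decidable. Views are read off from types. □

Call a set $\mathcal U$ of views *deep* if for every $n$ there is a finite $S\subseteq L$ in which each view of $\mathcal U$ occurs at a prefix or suffix longer than $n$. Call it an *ending* of $L$ if these prefixes and suffixes can always be chosen thin. The empty set is an ending. By Lemma 3, endings describe how a sample can trail off along finitely many ultimately periodic strings.

Views on a ray can exclude one another, since a ray can be cut off only once. The next lemma shows that the views of thick strings never conflict with anything, in either tree.

**Lemma 4.** *If $\mathcal U$ is deep and $V$ is a partial view of a thick prefix or suffix, then $\mathcal U\cup\{V\}$ is deep.*

*Proof.* By symmetry let $V$ be a forward view. Fix $n$ and put $b=|\mathcal U|(|\Sigma|+1)^{k+1}$. Choose pairwise incomparable prefixes $u_0,\ldots,u_b$, longer than $n$, of which $V$ is a partial view. Taking one witness for each member of $V$ gives finite sets $S_i\subseteq L$ such that $u_i$ has view $V$ in $S_i$.

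Now choose a finite $S\subseteq L$ in which the views of $\mathcal U$ occur at strings longer than every word of every $S_i$. By Remark 1 we may assume $|S|\le b$. A word begins with at most one $u_i$, so some $u_i$ begins no word of $S$. By Remark 1 again, $u_i$ has view $V$ in $S\cup S_i$, and the chosen occurrences of $\mathcal U$ are undisturbed. □

**Theorem 2.** *A local learner $\phi$ identifies a language $L$ iff $L$ is regular and*

$$\Phi(\mathcal W(L)\cup E)=L\quad\text{for every ending }E\text{ of }L.$$

*If $L$ has finitely many thin prefixes and suffixes, this is the single equation $\Phi(\mathcal W(L))=L$.*

*Proof.* Suppose $\phi$ identifies $L$. Then $L$ is regular by Theorem 1. Let $E$ be an ending, and let $\mathcal U$ consist of $E$ and all partial views of thick strings. Repeated use of Lemma 4 shows that $\mathcal U$ is deep.

Take $n$ large enough for Lemmas 1 and 2, and a finite $S'\subseteq L$ in which the views of $\mathcal U$ occur at lengths above $n$. These occurrences survive in $S=S'\cup L_{\le n}$. So $\mathcal W(L)\cup E\subseteq\mathcal V(S)$, and

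$$L\subseteq\Phi(\mathcal V(L))\subseteq\Phi(\mathcal W(L)\cup E)\subseteq\phi(S)=L.$$

Conversely, suppose the regular language $L$ is not identified. For every $n$ there is a sample $S_n\supseteq L_{\le n}$ with $\phi(S_n)\ne L$. Infinitely many of these have the same set of views $\mathcal U$; keep only those. By Lemma 1, $L\subsetneq\Phi(\mathcal U)$.

Put $E=\mathcal U\setminus\mathcal W(L)$. The view of a string in a sample is one of its partial views, so the views of $E$ occur in $S_n$ only at thin strings. By Lemma 1 the lengths of these strings tend to infinity with $n$. Thus $E$ is an ending, and $\Phi(\mathcal W(L)\cup E)\supseteq\Phi(\mathcal U)\supsetneq L$.

If there are finitely many thin strings, the only ending is empty. □

**Theorem 3.** *The endings of a regular language are computable from an acceptor for it. Hence it is decidable, given an acceptor for $L$ and tables for $f$ and $g$, whether $\phi$ identifies $L$.*

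*Proof.* For a word $w$ and a forward ray $\xi$, let $\ell_\xi(w)$ be the length of their longest common prefix. Let $t_\xi(w)$ be $pre_{k+1}$ of the remainder of $w\ltimes$. Define the same quantities for backward rays by reversal. The list of all these values is the *profile* of $w$.

Annotate each letter of $w$ with the set of rays whose common part with $w$ covers it. Rays are ultimately periodic. So for each of the finitely many choices of the strings $t_\xi$, the correctly annotated words of $L$ form an effectively regular language. The letter counts of such a language form an effectively semilinear set [22], which is definable in Presburger arithmetic [23]. Hence the set of profiles of words of $L$ is effectively definable.

Let $u$ be the prefix of $\xi$ of length $m$. Whether $u$ is a thin prefix of $L$ is an effectively ultimately periodic function of $m$, and so is $suf_{k+1}(\rtimes u)$. A word $w$ witnesses the member $y$ at $u$ iff

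$$m\le\ell_\xi(w)\quad\text{and}\quad y=pre_{k+1}\big(\xi_{m+1}\cdots\xi_{\ell_\xi(w)}\,t_\xi(w)\big).$$

The second condition depends only on $t_\xi(w)$, on $\min(\ell_\xi(w)-m,k+1)$, and on the $k+1$ letters of $\xi$ after position $m$. Both conditions are therefore definable. Suffixes are treated symmetrically.

By Remark 1 and Lemma 3, $E$ is an ending iff the following holds. For every $n$ there are $|E|(|\Sigma|+1)^{k+1}$ profiles of words of $L$, repetitions allowed, such that these words give each view of $E$ to some thin string of length above $n$ on some ray. This is a Presburger sentence, so its truth is decidable.

There are finitely many sets $E$, and each equation in Theorem 2 compares two effectively given regular languages. □

Taking $f$ or $g$ constant, these theorems determine the cells $PT(S)/\pi_{O_k}$ and $ST(S)/\pi_{I_k}$ of Table 1 in [4].

*Remark 2.* Endings cannot be omitted. Consider the 1-1 neighborhood learner and the strictly 4-local languages

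$$L_1=(abac)^*(ae0+abae1),\qquad L_2=(2+3)L_1.$$

In a sample of $L_1$, prefixes with different tails could share only the 1-view $(a,\{e\})$. At most one prefix has this view, since it cuts off the ray $abacabac\cdots$. So $L_1$ is identified.

The language $L_2$ satisfies $\Phi(\mathcal W(L_2))=L_2$, because its forward 1-views determine tails and each thick prefix has a single tail. But it has two rays that can be cut off. Adding $2(abac)^nae0$ and $3(abac)^nabae1$ to $(L_2)_{\le n}$ makes both acceptors accept $2(abac)^nae1\notin L_2$. So $L_2$ is not identified.

### 4.3 Random Texts

One might hope that the samples used in Theorem 1 are too contrived to arise. A *source* for $L$ is a trimmed deterministic finite acceptor for $L$, with positive probabilities for each transition and for stopping at each final state. These sum to one at every state. Independent draws from a source almost surely form a text for $L$.

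**Theorem 4.** *Let $L$ be regular but not strictly local. On independent draws from any source for $L$, every local learner errs infinitely often with probability one.*

*Proof.* Let the learner have radius $k$, and let $\delta(z)$ be the state of the source reached on $z$. Condition (1) fails with arbitrarily long $z$. Along a long enough $z$, the pair of states reached from $u$ and $u'$ repeats. This gives strings $u,u',y,y'$ and $x\ne\lambda$ with $\delta(ux)=\delta(u)$, $\delta(u'x)=\delta(u')$, and

$$ux^*y\subseteq L,\qquad u'x^*y'\subseteq L,\qquad ux^*y'\cap L=\emptyset.$$

Replace $x$ by a power so that $|x|\ge k$ and $x$ and $xx$ induce the same partial map on states. Let $Q_x$ be the set of states fixed by $x$. For $q\in Q_x$, let $\rho_q\in(0,1)$ be the probability of the loop $x$ at $q$.

Choose $b\ge|u|,|u'|,|y|,|y'|$ large enough for two things to hold. Every pair $(suf_k(\rtimes z),\delta(zx))$ arises from some $z$ with $|zx|\le b$. Every pair $(q,pre_k(z'\ltimes))$ with $z'$ accepted from $q$ arises from some such $z'$ with $|z'|\le b$. Put $d=2b+k$ and $C=2d+3$. For a large parameter $N$ and $q\in Q_x$, let

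$$n_q=\left\lfloor\frac{\log N}{\log(1/\rho_q)}\right\rfloor,\qquad J_q=[0,n_q]\cup[n_q+C,\,n_q+2C].$$

A word of $L$ is *required* if it has the form $zx^nz'$ with $|z|,|z'|\le b$, $q=\delta(z)\in Q_x$ and $n\in J_q$. It is *forbidden* if it is not required and has a prefix $zx^{n_q+1}$ with $q=\delta(z)\in Q_x$. A sample is *bad* if it contains every required word and no forbidden word.

*Step 1: bad samples have probability bounded away from zero.* Draw a Poisson number of words with mean $N$. The numbers of occurrences of different words are then independent Poisson variables.

We have $\rho_q^{n_q+1}<1/N\le\rho_q^{n_q}$. So the forbidden words have total probability at most $B/N$, where $B<\infty$ is one plus the expected word length. None appears with probability at least $e^{-B}$.

A required word $zx^nz'$ has probability at least $\varepsilon\rho_q^{\,n-n_q}/N$, where $\varepsilon>0$ does not depend on $N$. So all required words appear with probability at least

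$$\prod_{q,z,z'}\ \prod_{i\ge-2C}\big(1-\exp(-\varepsilon\rho_q^{-i})\big)>0,$$

where the outer product is finite. The two events are independent. Hence the sample is bad with probability at least some $c>0$ independent of $N$.

*Step 2: the views in a bad sample.* Let $S$ be bad and $N$ large. Call $n\ge1$ *clear* if it is at distance more than $d$ from $n_q$, $n_q+C$ and $n_q+2C$ for every $q\in Q_x$. Let $P$ be the set of states of $Q_x$ from which $y$ is accepted; it contains $\delta(u)$. Put $Z(q)=\{suf_k(\rtimes z):\delta(zx)=q\}$.

We claim that for clear $n<\max_{q\in P}(n_q+2C)$, the members of the backward $k$-view of $x^ny$ in $S$ are exactly

$$\{suf_k(x)\}\ \cup\ \bigcup\{Z(q):q\in P,\ n\in J_q\}. \tag{3}$$

Required words witness all of these. Conversely, let $w=zx^ny\in S$ with $suf_k(\rtimes z)\ne suf_k(x)$, and put $q=\delta(zx)\in P$. Suppose $n\notin J_q$. Then $n-1>n_q$, so $w$, not being forbidden, is required. Write $w=z_1x^mz_2$ with $|z_1|,|z_2|\le b$, $q'=\delta(z_1)\in Q_x$ and $m\in J_{q'}$.

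Since $n$ is large, the factors $x^n$ and $x^m$ overlap in at least $|x|$ letters. The product of $|x|$ consecutive transition probabilities in the overlap equals both $\rho_q$ and $\rho_{q'}$. Thus $J_q=J_{q'}$.

If $|z|\ge b+k$, then the last $k$ letters of $z$ and the following copy of $x$ lie inside $x^m$. Periodicity would give $suf_k(z)=suf_k(x)$. So $|z|<b+k$, and comparing lengths gives $|n-m|\le d$. As $n$ is clear and $m\in J_q$, we get $n\in J_q$. This contradiction proves (3).

The same overlap and length comparison applies to words $ux^nz'$, with $q=\delta(u)$. For clear $n<n_q+2C$, it shows that the forward $k$-view of $ux^n$ in $S$ equals its view in $L$ if $n\in J_q$, and equals $(suf_k(x),\{pre_k(x)\})$ otherwise. The corresponding statements hold for $y'$ and $u'$.

*Step 3: the learner errs on a bad sample.* Let $\rho_1<\cdots<\rho_s$ be the distinct values of $\rho_q$ on $P$, with thresholds $n_1<\cdots<n_s$, and put $\rho_0=0$. For large $N$, thresholds belonging to different rates on $Q_x$ are far apart. Let $V_i$ be the backward view with right component $pre_k(x)$ whose members are $suf_k(x)$ and the elements of all $Z(q)$ with $q\in P$ and $\rho_q>\rho_i$.

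By (3), the views of $x^ny$ at

$$n=n_i-d-1,\qquad n=n_i+d+1,\qquad n=n_i+C+d+1$$

are $V_{i-1}$, $V_i$ and $V_{i-1}$. So in the backward acceptor the states $g(V_0),\ldots,g(V_s)$ can all reach one another by powers of $x$.

Now $V_0$ is the view of $xy$. The view $V_s=(\{suf_k(x)\},pre_k(x))$ occurs at both $n_s+d+1$ and $n_s+d+2$, so its state has a loop labeled $x$. Moreover $V_s$ does not depend on $y$, and the same reasoning applies to $y'$. Hence every sufficiently high power of $x$ leads from the state of $xy$ to the state of $xy'$. Since $uxy$ and $u'xy'$ are required, the backward acceptor accepts $ux^my'$ for all large $m$.

Likewise, in the forward acceptor, the states of $ux$ and $u'x$ each reach, and are reached from, the state $f(suf_k(x),\{pre_k(x)\})$ by powers of $x$. That state has a loop labeled $x$. So this acceptor also accepts $ux^my'$ for all large $m$, and $\phi(S)\ne L$.

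*Step 4: conclusion.* The Poisson sample size tends to infinity in probability with $N$. So for every $t$, the probability of an error after time $t$ is at least $c$. Thus infinitely many errors occur with probability at least $c$. This event is invariant under finite permutations of the draws, so by the Hewitt–Savage zero–one law [24] it has probability one. □

## 5 Stable Languages

The errors of §4 come from merging states whose views are incomplete. Complete views carry much more information.

*Remark 3.* If $f_L(u)=f_L(u')$ implies $T_L(u)=T_L(u')$, then $PT(L)/\pi_f$ accepts exactly $L$, and so $L$ is stable. The same is true if $g$ determines heads.

Table 1 lists the four attested patterns of [4]. In each, the set of possible next letters determines the tails, so all four are stable for the 1-1 neighborhood learner. The Miwok pattern is strictly 3-local. The other three violate (1) at every length. Both harmony patterns contain sCⁿ and Cⁿʃ but not sCⁿʃ, and Kwakwala contains H́Lⁿ and LⁿH́ but not H́LⁿH́.

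**Table 1.** Attested patterns and the 1-1 neighborhood learner

| Pattern | Regular expression | Identified | Stable |
|---|---|---|---|
| Navajo harmony | (C+V+ʃ)\* + (C+V+s)\* | no | yes |
| Sarcee harmony | (C+V+ʃ)\*(C+V+s)\* | no | yes |
| Sierra Miwok stress | (LH́+LĹ+H́)(H̀+L)\* | yes | yes |
| Kwakwala stress | L\*H́(H+L)\* + L\*Ĺ | no | yes |

**Lemma 5.** *Let $\phi$ merge exactly the states with equal $k$-views, so that $k=1$ gives the 1-1 neighborhood learner. The following are stable: all tier-based strictly $(k+1)$-local languages, all strictly $(k+1)$-piecewise languages, and all regular languages $L$ with $|A_T(L)|\le k$.*

*Proof.* Let $u$ and $u'$ have the same forward $k$-view in $L$, and let $uy\in L$. By Remark 3 it suffices to show $u'y\in L$.

In the tier-based case, assume without loss of generality that $y$ uses only tier letters. If $|y|<k$, then $y\ltimes$ is a member of the view. Otherwise $u'\,pre_k(y)\in Pref(L)$, and (1) on the tier gives $u'y\in L$.

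In the piecewise case, suppose $u'y$ contains a forbidden subsequence $s_1s_2$, with $s_1$ taken from $u'$ and $s_2$ from $y$. Then $s_1\ne\lambda$ because $uy\in L$, so $|s_2|\le k$. But $us_2\in L$ while $u's_2\notin Pref(L)$, so the views differ, a contradiction.

Finally, distinct states of $A_T(L)$ are distinguished by a tail of length less than $|A_T(L)|$. The view records all tails of length less than $k$. □

Thus, as the radius grows, the stable languages exhaust the regular languages, while the identified ones exhaust only the strictly local languages.

A stable language need not satisfy either condition of Remark 3. For 1-1 neighborhoods, $\{a01c,\ b01d,\ a0e\}$ is recognized exactly by its forward acceptor but not by its backward acceptor. Its union with a reversed copy over a disjoint alphabet is stable, although both of its acceptors overgeneralize. A learner therefore cannot assume that states with the same neighborhood have the same tails.

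Algorithm 1 consults the views of only a few short prefixes. It separates prefixes with equal views when a positive example would otherwise be rejected. It keeps a set $R$ of prefixes and a set $X$ of suffixes. The *row* of $u\in Pref(K)$ is $(f_K(u),\,T_K(u)\cap X)$.

**Algorithm 1.** COVER$(K,f)$

*Initialization.* Let $R=X=\{\lambda\}$.

*Rounds.* Repeat the following steps.

1. While some $ua\in Pref(K)$, with $u\in R$ and $a\in\Sigma$, has a row different from that of every string in $R$, add the least such $ua$ to $R$.
2. Let $M$ be the deterministic acceptor with states $R$, initial state $\lambda$ and final states $R\cap K$. For $u\in R$ and $ua\in Pref(K)$, the $a$-successor of $u$ is the string of $R$ with the same row as $ua$.
3. If $K\subseteq L(M)$, output $M$ and stop. Otherwise call the least word of $K\setminus L(M)$ the *counterexample*, and add all its suffixes to $X$.

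The learner runs this procedure on samples. The analysis also considers its run on the target language.

**Lemma 6.** *Let $K$ be regular and nonempty, and let $m$ be the number of pairs $(f_K(u),T_K(u))$ with $u\in Pref(K)$. Then COVER$(K,f)$ stops within $m$ rounds, with $|R|\le m$ and*

$$K\subseteq L(M)\subseteq L(PT(K)/\pi_f).$$

*Proof.* The strings of $R$ have distinct rows, and their rows stay distinct as $X$ grows. So $|R|\le m$.

After step 2, if $u\in R$, $y\in X$ and $uy\in K$, then $M$ accepts $y$ from $u$. This is clear for $y=\lambda$. If $y=ay_1$, then $y_1\in X$, and the $a$-successor $u'$ of $u$ has the row of $ua$. So $u'y_1\in K$, and induction applies. Taking $u=\lambda$ shows that each counterexample is accepted in the next round.

If that round added nothing to $R$, it would rebuild the previous acceptor, because rows that agree on the larger $X$ agree on the smaller one. But the previous acceptor rejected the counterexample. So every round after the first enlarges $R$, and the algorithm stops within $m$ rounds with $K\subseteq L(M)$.

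Finally, the map $u\mapsto f_K(u)$ from $M$ to $PT(K)/\pi_f$ preserves initial and final states. It preserves transitions, since the $a$-successor $u'$ of $u$ has $f_K(u')=f_K(ua)$. This gives the second inclusion. □

Let $g^r$ be $g$ read as a function of forward views in the reversed language. Define $\psi(K)$ to be the product of COVER$(K,f)$ and the reverse of COVER$(K^r,g^r)$. By Lemma 6,

$$K\subseteq L(\psi(K))\subseteq\phi(K). \tag{4}$$

**Theorem 5.** *Let $\phi$ be a local learner of radius $k$, and put $\sigma=(|\Sigma|+1)^k$.*

1. *If $f$ and $g$ are computable in polynomial time, then $\psi$ runs in polynomial time on every sample.*
2. *Every regular target $L$ has a sample $S_L$, of total length polynomial in $\sigma$, $|A_T(L)|$ and $|A_H(L)|$, such that $\psi(S)=\psi(L)$ for all samples $S$ with $S_L\subseteq S\subseteq L$.*
3. *$\psi$ identifies every language $L$ that is stable for $\phi$, with characteristic sample $S_L$. This includes every language on which $\phi$ is correct infinitely often on some text.*

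*Proof.* On a sample $S$, Lemma 6 bounds the number of rounds by $|Pref(S)|$. Also $R\subseteq Pref(S)$ and $X\subseteq Suff(S)$. This proves part 1.

For part 2, run COVER$(L,f)$, and let $R$ and $X$ be the final values. Put $U=(R\cup R\Sigma)\cap Pref(L)$. Let $S_f$ consist of $(U\cdot X)\cap L$ together with a shortest witness in $L$ for each member of the forward $k$-view of each $u\in U$.

Suppose $S_f\subseteq S\subseteq L$. A string of $R\cup R\Sigma$ is a prefix of $S$ iff it is a prefix of $L$. When it is, it has the same view in both languages and the same tails within $X$. So as long as the runs on $S$ and on $L$ agree, they perform steps 1 and 2 identically.

In step 3, if $L\subseteq L(M)$, both runs stop. Otherwise the counterexample for $L$ lies in $X\cap L\subseteq S_f$, so it is also the least word of $S\setminus L(M)$. By induction the runs coincide.

To bound $S_f$, let $n=|A_T(L)|$. The value $f_L(u)$ is determined by $suf_k(\rtimes u)$ and $T_L(u)$, so $m\le\sigma n$ in Lemma 6. Since $R$ is closed under prefixes, the strings of $U$ have length at most $m$.

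A counterexample is a shortest word accepted by the product of $A_T(L)$ and the complement of $M$. Its length is therefore less than $n(m+1)$, and $|X|\le mn(m+1)$. Hence $S_f$ has at most

$$m(|\Sigma|+1)\big(mn(m+1)+\sigma\big)$$

words, each of length at most $m+k+n(m+1)$.

The same construction for $L^r$ and $g^r$, followed by reversal, gives a set $S_g$ obeying these bounds with $n=|A_H(L)|$. Take $S_L=S_f\cup S_g$.

If $L$ is stable, (4) gives $L(\psi(L))=L$. Part 3 now follows from part 2 and Corollary 1. □

Even on an unstable regular target, $\psi$ converges. By (4) and Lemma 1, its limit contains the target and is contained in all sufficiently late conjectures of $\phi$.

For a fixed alphabet and radius the stable class is finite, so identifiability alone is automatic. The content of Theorem 5 is a single algorithm whose bounds are polynomial over all alphabets. It does not improve on the dedicated learners of [8,9,10] for their own classes, whose grammars can be much smaller than their acceptors.

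## 6 Limits on Learning from Neighborhoods

Both bounds below use Angluin's tell-tale argument [25]. If a learner identifies $L'\subsetneq L$, then no characteristic sample for $L$ is contained in $L'$. Otherwise the learner would converge to $L$ on texts for $L'$.

**Theorem 6.** *Let $|\Sigma|=s\ge3$. For any learner that identifies all 1-1 neighborhood-distinct languages over $\Sigma$, every characteristic sample for $\Sigma^*$ has at least $2^{2^{s-2}-1}$ words.*

*Proof.* Fix two letters $a,b$. Put $N=2^{s-2}-1$, and list the subsets of $\Sigma\setminus\{a,b\}$ as $D_0,\ldots,D_N$.

For $w=w_1\cdots w_N\in\{a,b\}^N$, define a deterministic acceptor with states $q_0,\ldots,q_N,\top$ and initial state $q_0$. State $q_i$ has a loop on each letter of $D_i$, and $q_{i-1}\xrightarrow{w_i}q_i$. Every other transition leads to $\top$. All states except $q_N$ are final.

The set of incoming letters is $D_0$ at $q_0$, is $D_i\cup\{w_i\}$ at $q_i$ for $i\geq1$, and is $\Sigma$ at $\top$. These sets are distinct, so the accepted language $L_w$ is 1-1 neighborhood-distinct.

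The acceptor rejects $w$. Every word it rejects becomes $w$ when letters other than $a,b$ are erased. So the $2^N$ complements of the languages $L_w$ are nonempty and pairwise disjoint. A characteristic sample for $\Sigma^*$ must meet each of them. □

With nine letters this is already $2^{127}$ words, for a target whose canonical acceptors have one state.

**Theorem 7.** *For every $m\ge1$ there is a language $L$ over $2m+1$ letters, stable for the 1-1 neighborhood learner and with $|A_T(L)|=m+2$, that has the following property. For any learner identifying all such stable languages over this alphabet, every characteristic sample for $L$ has at least $2^m$ words.*

*Proof.* Let $\Gamma=\{a_1,\ldots,a_m\}$, and let $b_0,\ldots,b_m$ be further letters. Put

$$L=b_0\Gamma^*\cup\bigcup_{i=1}^m b_i(\Gamma\setminus\{a_i\})^*.$$

Its prefixes have $m+2$ distinct sets of tails, which are determined by the possible next letters. So $L$ is stable.

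For $D\subseteq\Gamma$, let $L_D=L\setminus\{b_0w:range(w)=D\}$. The backward 1-view of a suffix $v\in\Gamma^*$ of $L_D$ has the member $b_i$, for $i\ge1$, iff $a_i\notin range(v)$. So this view determines $range(v)$, and hence the heads of $v$. Every other suffix begins with some $b_i$ and has the single head $\lambda$. By Remark 3, $L_D$ is stable.

The $2^m$ sets $L\setminus L_D$ are nonempty and pairwise disjoint. A characteristic sample for $L$ must meet each of them. □

## 7 Conclusion

Three classes are associated with neighborhoods, and they behave very differently. The languages that the neighborhood learner identifies are given by the decidable condition of Theorem 2, and all of them are strictly local. The 1-1 neighborhood-distinct languages include long-distance patterns, but learning all of them requires doubly exponential characteristic samples. The stable languages include everything the neighborhood learner obtains on any text, as well as the harmony and unbounded stress patterns of Table 1. For neighborhoods of fixed radius they are identifiable in polynomial time, from data polynomial in the sizes of the alphabet and the two canonical acceptors.

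This suggests stability as the form of the neighborhood hypothesis to test against typological data. The test is effective, since $\phi(L)$ is computable from an acceptor for $L$, but it has not been carried out here for the full typology of [7]. Two questions from [4] remain open: a language-theoretic description of the neighborhood-distinct languages, and the classes obtained from the nonlocal criteria *nonfinal* in prefix trees and *nonstart* in suffix trees.
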